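# Does the Regularization Bias of Kernel Maximum Moment IV Regression Vanish?

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel ridge regression with a Gaussian kernel recovers every square-integrable regression function as the penalty $\lambda$ vanishes. We ask whether instrumental variable (IV) regression with the kernel maximum moment loss does the same. We settle the question for Gaussian kernels and jointly Gaussian treatments and instruments, where the design and the bandwidths determine two positive definite matrices. If these commute and are suitably ordered, the regularized solution converges to every structural function of at most exponential growth. Otherwise its $L^2$ error is $\lambda^{-\eta+o(1)}$, with an explicit $\eta>0$, for **every** nonzero compactly supported structural function, although the model is identified. With one treatment, divergence occurs exactly when the instrument is too strong for the bandwidths. With several treatments it is the generic case, and the solution path is generically unbounded at almost every point. The estimator inherits the $L^2$ divergence for all penalties $n^{-\alpha}$ with $0<\alpha<1$. We also give a bandwidth rule that prevents it.

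## 1 Introduction

An instrumental variable makes it possible to learn a causal response from data in which treatment and outcome share unobserved causes. A nonlinear response solves an ill-posed integral equation [12], so its estimation requires regularization. The least one expects is that the resulting bias disappears as the regularization is removed.

Kernel methods regularize with the norm of a reproducing kernel Hilbert space (RKHS). They come in a two-stage form [17], a minimax form [6], and the single-step form called MMR-IV, due to Zhang, Imaizumi, Schölkopf and Muandet [21]. The consistency results of [21] concern a target inside the hypothesis class. Their nonparametric limit theorem is centred at the regularized population solution $f_\lambda$, and not at the structural function $f^*$. Their experiments, however, fit a Gaussian RKHS to a step, an absolute value, a line and a sine, none of which belongs to that space. In ordinary regression this is harmless, because the RKHS is dense in $L^2$.

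We ask whether $f_\lambda\to f^*$ when $f^*$ lies outside the RKHS, and how the answer depends on the two kernels. Existing theory gives sufficient conditions, in the form of source and link assumptions [2, 9]. We obtain a necessary and sufficient condition in the Gaussian model, and it often fails. For example, let the treatment and instrument be standard normal with correlation $\rho\neq0$, and let their kernels have bandwidths $\sigma_l$ and $\sigma_k$. Then the step and the absolute value are recovered if and only if

$$\rho^2\le\frac{\sigma_k^2+2}{\sigma_l^2+2}.$$

Above this threshold the bias tends to infinity. Strengthening a valid instrument can therefore destroy consistency.

We make four contributions.

(i) We characterize, in every dimension, the Gaussian designs and kernels for which the bias vanishes.

(ii) In all other cases we find the exact exponent of divergence. It is the same for every nonzero compactly supported target.

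(iii) With at least two treatments, we show that the path is generically unbounded at almost every point.

(iv) We carry the $L^2$ results over to the estimator, and to the population version of two-stage kernel IV regression.

Section 2 fixes the setting and Section 3 introduces the criterion. Section 4 states the main theorems, and Section 5 draws their consequences for bandwidths. Earlier work is discussed in Section 6. The proofs are collected in the appendix.

## 2 Preliminaries

### 2.1 Instrumental Variable Regression

We observe $n$ independent copies of $(X,Y,Z)\in\mathbb R^d\times\mathbb R\times\mathbb R^{d'}$, where

$$Y=f^*(X)+\varepsilon,\qquad \mathbb E[\varepsilon\mid Z]=0,\qquad \mathbb E[f^*(X)^2+\varepsilon^2]<\infty. \tag{1}$$

**Assumption 1.** $X\sim P:=N(0,I)$ and $Z\mid X\sim N(\Pi X,V)$, where $\Pi$ has rank $d$ and $V\succeq0$.

After an affine change of coordinates, this covers every jointly Gaussian pair that satisfies the usual rank condition. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(P)$.

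### 2.2 Maximum Moment Restriction

**Assumption 2.** For fixed matrices $S,\Lambda\succ0$, the instrument and treatment kernels are

$$k(z,z')=e^{-\frac12(z-z')^\top S^{-1}(z-z')},\qquad l(x,x')=e^{-\frac12(x-x')^\top\Lambda(x-x')}. \tag{2}$$

Both assumptions are in force throughout. With $\mathcal H_k$ and $\mathcal H_l$ the two RKHSs, the maximum moment risk [10, 21] and its regularized minimizer are

$$R_k(f)=\big\|\mathbb E[(Y-f(X))k(Z,\cdot)]\big\|_{\mathcal H_k}^2,\qquad f_\lambda=\operatorname*{argmin}_{f\in\mathcal H_l}\ R_k(f)+\lambda\|f\|_{\mathcal H_l}^2 . \tag{3}$$

Replacing the expectation by the sample mean gives the V-statistic estimator $\hat f_\lambda$, called MMR-IV (RKHS) in [21].

**The induced kernel.** Conditional on $X=x$ and $X'=x'$, the difference of two independent instruments is $N(\Pi(x-x'),2V)$. Hence, for a constant $c>0$,

$$\mathbb E[k(Z,Z')\mid X=x,X'=x']=c\,e^{-\frac12(x-x')^\top\Gamma(x-x')},\qquad \Gamma:=\Pi^\top(S+2V)^{-1}\Pi\succ0. \tag{4}$$

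Let $B$ and $L$ be the integral operators on $L^2(P)$ with kernels (4) and $l$.

**Lemma 1.** We have $R_k(f)=\langle f-f^*,B(f-f^*)\rangle$, which vanishes only at $f^*$. The function $f_\lambda$ is the unique solution in $L^2(P)$ of

$$\lambda f_\lambda+LBf_\lambda=LBf^*, \tag{5}$$

and $\|f_\lambda\|\le\|f_\lambda\|_{\mathcal H_l}\le\lambda^{-1/2}\|f^*\|$.

Thus $f^*$ is identified. Since $\mathcal H_l$ is dense in $L^2(P)$, we also have $R_k(f_\lambda)\to0$ as $\lambda\to0$.

## 3 Our Criterion

The behaviour of $f_\lambda$ is decided by the condition

$$\Gamma\Lambda=\Lambda\Gamma\quad\text{and}\quad\Gamma\preceq\Lambda. \tag{C}$$

It says that the induced kernel and the treatment kernel share their principal axes, and that the induced kernel is at least as wide along each axis.

### 3.1 A Normal Form

The operator $LB$ is not self-adjoint on $L^2(P)$ in general, but a transform turns it into a linear change of variable. Let $U,W\succ0$ solve

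$$U^{-1}=\Lambda^{-1}+(I+W)^{-1},\qquad W^{-1}=\Gamma^{-1}+(I+U)^{-1}. \tag{6}$$

We take the solution obtained by iterating (6) from $W=0$. The iterates increase and are bounded by $\Lambda$ and $\Gamma$, so they converge. Put

$$\Sigma=(I+U+W)^{-1},\qquad M=W(I+U)^{-1}U(I+W)^{-1}. \tag{7}$$

For $\zeta=a+ib\in\mathbb C^d$, define

$$\Psi(\zeta)=-\tfrac12\operatorname{Re}(\zeta^\top\Sigma\zeta),\qquad \Phi(\zeta)=\Psi(\zeta)+a^\top(I+2W)^{-1}a. \tag{8}$$

The form $\Phi$ is positive definite, because $I+2W\prec2\Sigma^{-1}$. Finally, let

$$\chi(x)=e^{-x^\top Wx/2},\qquad e_\zeta(x)=e^{\zeta^\top x-\zeta^\top\Sigma\zeta/2},\qquad \mathcal Ff(\zeta)=\int f\chi e_\zeta\,dP .$$

**Lemma 2.**

(a) $M$ is diagonalizable over $\mathbb R$, with eigenvalues $e^{-\omega_1},\dots,e^{-\omega_d}\in(0,1)$.

(b) There is $g_0>0$ such that $\mathcal F(LBf)(\zeta)=g_0\,\mathcal Ff(M\zeta)$ for all $f\in L^2(P)$.

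(c) $\Sigma M$ is symmetric if and only if $\Gamma\Lambda=\Lambda\Gamma$.

(d) $\mathcal Ff$ is entire and $|\mathcal Ff|\le\|f\|e^{\Phi}$. Moreover, $\int_{\mathbb C^d}|\mathcal Ff|^2e^{-2\Phi}$ is a fixed positive multiple of $\|f\|^2$.

### 3.2 The Divergence Exponent

By Lemma 2(a), $M^s$ is defined for $s\in\mathbb C$ and tends to zero as $\operatorname{Re}s\to\infty$. With the convention $\sup\emptyset=0$, set

$$\eta=\sup\big\{\operatorname{Re}s\ge0:\ \Psi(M^s\zeta)>\Phi(\zeta)\text{ for some }\zeta\in\mathbb C^d\big\}<\infty. \tag{9}$$

**Proposition 1.** We have $\eta=0$ if and only if (C) holds. If $\Gamma$ and $\Lambda$ commute, then $U$ and $W$ have a common eigenbasis, with eigenvalues $u_j$ and $w_j$, and

$$\eta=\max_j\ \frac{\big[\log\{(1+2w_j)/(1+2u_j)\}\big]_+}{2\log\{(1+1/u_j)(1+1/w_j)\}}. \tag{10}$$

## 4 Theoretical Result: Consistency and Divergence

### 4.1 The Population Path

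**Theorem 1 (Convergence).** Suppose (C) holds. If $f^*$ has compact support, or satisfies $|f^*(x)|\le Ce^{C|x|}$, then $\|f_\lambda-f^*\|\to0$ as $\lambda\to0$. Convergence holds for all $f^*\in L^2(P)$ if and only if $\Gamma=\Lambda$.

**Theorem 2 (Divergence).** Suppose (C) fails. Then $0<\eta\le1/2$, and every nonzero compactly supported $f^*\in L^2(P)$ satisfies

$$\|f_\lambda-f^*\|=\lambda^{-\eta+o(1)}\qquad(\lambda\to0).$$

When $d=1$, the same holds for every piecewise polynomial with finitely many pieces that is not almost everywhere equal to a polynomial.

The lower bound holds for all small $\lambda$, so no sequence of penalties tending to zero avoids it. Infinite differentiability does not help either. Since $f_\lambda$ is linear in $f^*$, adding an arbitrarily small $C^\infty$ bump to a target that is recovered produces a target whose path diverges.

### 4.2 Pointwise Divergence

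One might suspect that the error lives only in the far tails of $P$. With several treatments this is generically false.

**Theorem 3.** Suppose that $\Gamma\Lambda\neq\Lambda\Gamma$ and that $\omega_1,\dots,\omega_d$ are linearly independent over $\mathbb Q$. For $d\ge2$, this holds for Lebesgue-almost every pair $(\Lambda,\Gamma)$. Then there is $\theta>0$ such that every nonzero compactly supported $f^*$ satisfies

$$\limsup_{\lambda\to0}\ \lambda^{\theta}|f_\lambda(x)|=\infty$$

for almost every $x$, and for every $x$ if $f^*\ge0$. Moreover, $f_\lambda$ does not converge in measure on any ball.

In particular, for bounded $f^*$, clipping the predictions at a level above $\sup|f^*|$ does not restore convergence.

### 4.3 The Estimator

**Theorem 4.** Let $\hat\lambda$ be a possibly data-dependent penalty that tends to zero in probability.

(a) Suppose (C) holds and $f^*$ is as in the first assertion of Theorem 1. If $n\hat\lambda^2\to\infty$ in probability, then $\|\hat f_{\hat\lambda}-f^*\|\to0$ in probability.

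(b) Suppose (C) fails and $f^*$ is as in Theorem 2. Fix $\epsilon>0$ and deterministic grids $\mathcal L_n\subset[n^{-1+\epsilon},n^{-1/2}]$ with at most $n^{o(1)}$ points. If $\hat\lambda\in\mathcal L_n\cup[n^{-1/2},\infty)$, then for every $\theta\in(0,\eta)$,

$$\mathbb P\big(\|\hat f_{\hat\lambda}-f^*\|\ge\hat\lambda^{-\theta}\big)\to1 .$$

For $\lambda=n^{-\alpha}$ with any $\alpha\in(0,1)$, the error in (b) is therefore at least $n^{\alpha\eta-o(1)}$.

### 4.4 Two-Stage Regression

The population version of two-stage kernel IV regression [17] replaces $R_k(f)$ in (3) by $\mathbb E\big[(\mathbb E[Y-f(X)\mid Z])^2\big]$. Let $R=\operatorname{Cov}(\mathbb E[X\mid Z])$.

**Proposition 2.** Assume $R\prec I$. If $R\Lambda=\Lambda R$, the two-stage path converges for every $f^*$ in the first assertion of Theorem 1. Otherwise there is $\eta'\in(0,1/2]$ such that its error is $\lambda^{-\eta'+o(1)}$ for every nonzero compactly supported $f^*$.

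Both methods thus require commutation. The ordering requirement is specific to the maximum moment loss.

## 5 Hyperparameter Selection

Suppose that $Z\sim N(0,I)$ and $S=\sigma_k^2I$. Then $R=\Pi^\top\Pi$ and $V=I-\Pi\Pi^\top$, so

$$\Gamma=R\big((\sigma_k^2+2)I-2R\big)^{-1}. \tag{11}$$

Suppose also that $l$ is isotropic with bandwidth $\sigma_l$ in the original treatment coordinates $\tilde X=\Omega^{1/2}X$. Then $\Lambda=\Omega/\sigma_l^2$. As $\Gamma$ is a strictly increasing function of $R$, the commutation in (C) holds exactly when $\operatorname{Cov}(\tilde X)$ commutes with $\operatorname{Cov}(\mathbb E[\tilde X\mid Z])$.

**One treatment.** With $\Omega=1$ and $R=\rho^2$, condition (C) is the threshold stated in the introduction. For $\sigma_k^2=0.1$ and $\sigma_l^2=1.5$, it reads $\rho^2\le0.6$. At $\rho^2=0.9$, the solution of (6) is $U=1/2$, $W=1$, and $\eta=\log(3/2)/\log36\approx0.113$.

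**Two treatments.** Let $Z_1,Z_2,e,\nu_1,\nu_2$ be independent standard normal variables, and let

$$\tilde X_1=Z_1+e+\nu_1,\qquad \tilde X_2=2Z_2+e+\nu_2,\qquad \varepsilon=e .$$

The two covariances are $\begin{pmatrix}3&1\\1&6\end{pmatrix}$ and $\operatorname{diag}(1,4)$, which do not commute. Theorem 2 therefore applies **for every pair of bandwidths**, and the two-stage path diverges as well. Scaling each treatment to unit variance does not remove the problem.

**A safe choice.** Whiten both the treatment vector and the instrument vector, and use isotropic kernels with $\sigma_k\ge\sigma_l$. Then $\Lambda$ is a multiple of the identity, and (11) gives $\Gamma\preceq\sigma_k^{-2}I\preceq\Lambda$. Condition (C) holds whatever the strength of the instruments.

## 6 Related Work

For single-step estimators, consistency and rates are available when the target has a finite penalty [3, 8, 21]. In particular, Beyhum, Lapenta and Lavergne [3] prove consistency of a spline version when $\lambda\to0$ and $n\lambda\to\infty$. For the two-stage method, Meunier et al. [9] obtain minimax $L^2$ rates for targets in the RKHS. The closest statistical result is due to Baquet and Van Bever [2]. They allow targets in a positive power of the RKHS, under a two-sided link condition between the conditional expectation operator and the kernel. Shen et al. [16] use Gaussian kernels with tuned lengthscales on a cube. These results give sufficient conditions. Theorem 1 assumes neither smoothness nor a link condition, and Theorem 2 is its converse.

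In inverse problems, a penalty that is infinite at the true solution is called oversmoothing. Convergence is known under two-sided link conditions [7, 11]. Seidman [15] constructed examples in which the related least-squares projection method diverges. Here the operator and the penalty are the standard Gaussian ones, and the failure affects every nonzero compactly supported target.

Our proofs use several existing ideas. The Hermite eigenfunctions of one Gaussian kernel under a Gaussian law are classical [22]. Lemma 2 is an instance of the Fock-space normal form for non-self-adjoint quadratic operators, which goes back to Sjöstrand [18]. Aleman and Viola [1] characterize boundedness of complex-time evolutions by an inequality between quadratic weights, analogous to the one in (9). Exponential growth of spectral projections is also known [5]; it shows that *some* eigenfunction expansions diverge. To treat every compactly supported target and every small penalty, with the exact exponent, we adapt the harmonic-measure reasoning behind Ostrowski's overconvergence theorem [13].

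## 7 Conclusion and Discussion

Identification, a dense hypothesis space and a vanishing maximum moment risk do not together imply that MMR-IV approaches the structural function. In the Gaussian model, condition (C) decides the matter and $\eta$ measures the failure. The instrument kernel therefore affects consistency as well as efficiency.

The results are limited to Gaussian designs and fixed Gaussian kernels. They do not cover the uniform instruments in the simulations of [21], or bandwidths that shrink with $n$. The population dichotomy in $L^2$ is complete, but Theorem 4 leaves open the estimator with penalties of order $n^{-1+o(1)}$ or smaller. Theorem 3 leaves open the pointwise behaviour when the $\omega_j$ are rationally dependent.

## Appendix A: Detailed Proofs

We use standard facts about subharmonic functions and harmonic measure [14], together with Hopf's boundary lemma. Constants denoted $C$ may change from line to line.

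### A.1 Proof of Lemma 1

With $g=f-f^*$, (1) gives $R_k(f)=\mathbb E[g(X)g(X')k(Z,Z')]$. By (4), this equals $\langle g,Bg\rangle$. Both $B$ and $L$ are strictly positive, since a Gaussian has a positive Fourier transform.

The adjoint of the inclusion $\mathcal H_l\subset L^2(P)$ is $L$, so (5) is the first-order condition for (3). If $\lambda f+LBf=0$, pairing with $Bf$ gives $\lambda\langle f,Bf\rangle+\langle Bf,LBf\rangle=0$, and hence $f=0$. Comparison with the zero function gives $\lambda\|f_\lambda\|_{\mathcal H_l}^2\le R_k(0)\le\|f^*\|^2$. Finally, $\|f\|\le\sup|f|\le\|f\|_{\mathcal H_l}$. ∎

### A.2 Proof of Lemma 2

Let $\phi(x)=e^{-x^\top Ux/2}$. Completing the square and using (6), we obtain

$$L(\chi g)=c_1\phi\,K_1g,\qquad B(\phi g)=c_2\chi\,K_2g,\qquad K_ig(x)=\mathbb E\,g(A_ix+\xi_i). \tag{12}$$

Here $c_i>0$, the $\xi_i$ are nondegenerate centred Gaussian vectors, and

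$$A_1=(I+W+\Lambda)^{-1}\Lambda=(I+W)^{-1}U,\qquad A_2=(I+U+\Gamma)^{-1}\Gamma=(I+U)^{-1}W.$$

Let $P_\Sigma=N(0,\Sigma)$, which is proportional to $\phi\chi P$. The integral $\int hK_1g\,dP_\Sigma$ is proportional to $\langle\chi h,L(\chi g)\rangle$, so it is symmetric in $g$ and $h$. The same argument applies to $K_2$. Thus both Markov operators are reversible for $P_\Sigma$, and

$$A_i\Sigma=\Sigma A_i^\top,\qquad \operatorname{Cov}(\xi_i)=\Sigma-A_i\Sigma A_i^\top\succ0 .$$

**(a)** Each $A_i$ is a product of two positive definite matrices and so has positive eigenvalues. By the last display, $\Sigma^{-1/2}A_i\Sigma^{1/2}$ is symmetric with spectrum in $(0,1)$. A product of two such matrices is similar to a third. This proves (a) for $A:=A_2A_1$, and hence for $M=A_2^\top A_1^\top=\Sigma^{-1}A\Sigma$.

**(b)** The formula for $\operatorname{Cov}(\xi_i)$ gives $K_ie_\zeta=e_{A_i^\top\zeta}$. With $g_0=c_1c_2$, it follows that

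$$BL(\chi e_\zeta)=g_0\,\chi e_{M\zeta},\qquad LB(\phi e_\zeta)=g_0\,\phi e_{A^\top\zeta}. \tag{13}$$

The first identity is (b).

**(c)** If $\Gamma$ and $\Lambda$ commute, all the matrices in (6) and (7) are diagonal in one orthonormal basis, so $\Sigma M$ is symmetric.

Conversely, suppose $\Sigma M=A\Sigma$ is symmetric. Then two consecutive states of the stationary Gaussian chain $K_1K_2$ are exchangeable. Their density with respect to $P\otimes P$ is proportional to

$$\chi(x)\phi(y)\int l(x,v)\,e^{-\frac12(v-y)^\top\Gamma(v-y)}\,dP(v).$$

The cross term in its logarithm is $x^\top Qy$, where $Q=\Lambda(I+\Lambda+\Gamma)^{-1}\Gamma$. So $Q^{-1}=\Gamma^{-1}+\Lambda^{-1}+\Gamma^{-1}\Lambda^{-1}$ is symmetric, and the two matrices commute.

**(d)** A Gaussian integral gives $\|\chi e_\zeta\|=\det(I+2W)^{-1/4}e^{\Phi(\zeta)}$. This yields the pointwise bound, and holomorphy follows by dominated convergence. Let $p$ be the density of $P$. By Plancherel's theorem,

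$$\int|\mathcal Ff(a+ib)|^2e^{-2\Psi(a+ib)}\,db=(2\pi)^d\int f^2\chi^2p^2e^{2a^\top x}\,dx .$$

Integration against $e^{-2a^\top(I+2W)^{-1}a}\,da$ produces a constant times $e^{x^\top(I+2W)x/2}$, which cancels $\chi^2p$. ∎

### A.3 Proof of Proposition 1

The strict inequality in (9) is an open condition, so

$$\Psi(M^s\zeta)\le\Phi(\zeta)\qquad\text{for all }\zeta\text{ whenever }\operatorname{Re}s\ge\eta. \tag{14}$$

Suppose $\eta=0$. Take a real eigenbasis $v_1,\dots,v_d$ of $M$, and put $\Sigma_{jr}=v_j^\top\Sigma v_r$. Apply (14) with $s=iy$ and $\zeta=i\sum_jb_jv_j$, where $b\in\mathbb R^d$. It shows that the matrix

$$\big[\Sigma_{jr}\{1-\cos((\omega_j+\omega_r)y)\}\big]_{j,r}$$

is positive semidefinite for every real $y$.

If $\omega_r<\omega_j$, choose $y=\pi/\omega_j$. The $(j,j)$ entry vanishes, so the $(j,r)$ entry $\Sigma_{jr}\{1+\cos(\pi\omega_r/\omega_j)\}$ vanishes too. Hence $\Sigma_{jr}=0$ whenever $\omega_j\neq\omega_r$. Thus $\Sigma M$ is symmetric, and $\Gamma$ commutes with $\Lambda$ by Lemma 2(c).

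In the commuting case the forms split into coordinates. In coordinate $j$, with $\Sigma_j=(1+u_j+w_j)^{-1}$ and $|\zeta_j|=1$,

$$\max_{\operatorname{Re}s=\theta}\Psi_j(e^{-\omega_js}\zeta_j)=\tfrac12\Sigma_je^{-2\omega_j\theta},\qquad \min_{|\zeta_j|=1}\Phi_j(\zeta_j)=\tfrac12\Sigma_j\min\Big\{1,\frac{1+2u_j}{1+2w_j}\Big\}.$$

Since $e^{\omega_j}=(1+1/u_j)(1+1/w_j)$, this gives (10). Writing $\Lambda_j,\Gamma_j$ for the corresponding eigenvalues, (6) implies

$$\Big(\frac1{u_j}+\frac1{1+u_j}\Big)-\Big(\frac1{w_j}+\frac1{1+w_j}\Big)=\frac1{\Lambda_j}-\frac1{\Gamma_j}.$$

So $w_j\le u_j$ if and only if $\Gamma_j\le\Lambda_j$. ∎

### A.4 Proof of Theorem 2

Write $\lambda=g_0e^{-N}$, $F=\mathcal Ff^*$ and $F_\lambda=\mathcal Ff_\lambda$. Let $\mathcal E(\zeta)=\int f^*\chi e^{\zeta^\top x}\,dP$, so that $|F|=e^\Psi|\mathcal E|$. Let $\mathbb T$ be the closure of $\{M^{iy}:y\in\mathbb R\}$, a compact group, and put $\Psi^*(\zeta)=\max_{T\in\mathbb T}\Psi(T\zeta)$.

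We first treat compactly supported $f^*$. Then $\mathcal E$ has exponential type, and

$$\log|F(\zeta)|\le\Psi(\zeta)+C(1+|\zeta|). \tag{15}$$

**Step 1: A difference equation.** For fixed $\zeta$, put $H(s)=e^{Ns}F_\lambda(M^s\zeta)$ and $h(s)=e^{Ns}F(M^s\zeta)$. These functions are entire and bounded on vertical strips. By (5) and Lemma 2(b),

$$H(s)+H(s-1)=h(s). \tag{16}$$

Let $\tau-1<\operatorname{Re}s<\tau$. Integrating $H(t)/\sin\pi(t-s)$ around this strip and using (16) gives

$$H(s)=\frac1{2i}\int_{\operatorname{Re}t=\tau}\frac{h(t)}{\sin\pi(t-s)}\,dt .$$

Since $|\sin(a+ib)|\ge|\sin a|\cosh b$, we obtain

$$|H(s)|\le\frac{\sup_{\operatorname{Re}t=\tau}|h(t)|}{2\sin\pi(\tau-\operatorname{Re}s)}. \tag{17}$$

**Step 2: Choice of a base point.** Fix $0<\theta<\min(\eta,1)$. The function $s\mapsto\Psi(M^s\zeta)$ is harmonic and bounded on right half-planes. By (9) and the maximum principle, there is $\zeta_1$ with $\Psi^*(M^\theta\zeta_1)>\Phi(\zeta_1)$.

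Let $\zeta_0$ maximize $\Psi$ on the orbit $\mathbb TM^\theta\zeta_1$, and put $m=\Psi(\zeta_0)>0$. Because $\{M^{iy}\}$ is dense in $\mathbb T$, there is $s_0$ with

$$\operatorname{Re}s_0=-\theta,\qquad \Phi(M^{s_0}\zeta_0)<m .$$

The function $\psi(s)=\Psi(M^s\zeta_0)$ is at most $m$ on the closed right half-plane. It equals $m$ at $0$ and tends to zero as $\operatorname{Re}s\to\infty$. Its derivative at $0$ therefore vanishes in the imaginary direction. By Hopf's lemma, the derivative in the real direction is negative. Multiply $\zeta_0$ by a positive constant, rescaling $m$ accordingly, so that the latter derivative is $-1$.

There are now constants $K,\kappa>0$ and a closed disc $\mathcal D$ centred at $s_0$, inside the strip $\mathcal S=\{-1<\operatorname{Re}s<0\}$, such that

$$\operatorname{Re}s+\psi(s)\le m+K|s|^2\ \text{ near }0,\qquad \operatorname{Re}s+\theta+\Phi(M^s\zeta_0)\le m-\kappa\ \text{ on }\mathcal D. \tag{18}$$

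**Step 3: The lower bound.** Suppose that $\|f_\lambda\|\le e^{\theta N}$ along a sequence $N\to\infty$. We show that $f^*=0$.

Let $\delta>0$, to be fixed below. Form $H$ and $h$ at the point $\sqrt N\zeta$, and divide both by $e^{N(m+\delta)}$. We use continuity, (15), (18) and Lemma 2(d). They give a ball $\mathcal O$ around $\zeta_0$, on which $\Psi\ge m-\delta$, and a number $\tau\in(0,1/4)$ with the following properties. For all $\zeta\in\mathcal O$ and all large $N$ in the sequence,

- $|h(s)|\le e^{-\delta N/2}$ when $|\operatorname{Re}s|\le\tau$;
- $|h(s)|\le e^{NK|s|^2}$ on a neighbourhood of $0$ that does not depend on $\delta$;
- $|H|\le e^{-\kappa N}$ on $\mathcal D$.

Apply (17) with $\tau$ on the right half of $\overline{\mathcal S}$, and with $-\tau$ on the left half. This gives $|H|\le1$ on $\overline{\mathcal S}$ for large $N$.

The two-constants theorem then gives $\log|H|\le-\kappa N\varpi$, where $\varpi$ is the harmonic measure of $\partial\mathcal D$ in $\mathcal S\setminus\mathcal D$. By Hopf's lemma, $\kappa\varpi(s)\ge c\operatorname{dist}(s,\partial\mathcal S)$ near $0$ and near $-1$. The constant $c>0$ does not depend on $\delta$.

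Consider a small circle $|s|=r$. On its left half, $|H(s)|\le e^{-cN|\operatorname{Re}s|}$. On its right half, $|H(s-1)|\le e^{-cN|\operatorname{Re}s|}$. By (16), each of these two functions is at most $2e^{NKr^2}$ on the other half. The sub-mean value inequality gives

$$\max\{\log|H(0)|,\log|H(-1)|\}\le\tfrac12\log2-c'N,\qquad c':=\frac{cr}{\pi}-\frac{Kr^2}{2}.$$

Fix $r$ so small that $c'>0$, and then take $\delta=c'/4$. Since $h(0)=H(0)+H(-1)$, undoing the normalization yields

$$|\mathcal E(\sqrt N\zeta)|\le3e^{-c'N/2}\qquad(\zeta\in\mathcal O). \tag{19}$$

Fix $w\in\mathbb C^d$, and consider $t\mapsto\mathcal E(\sqrt N\zeta_0+t(w-\sqrt N\zeta_0))$. This function obeys the bound (19) on a fixed small disc around $0$, and is at most $e^{C\sqrt N}$ on $|t|=2$. Hadamard's three-circles theorem at $t=1$ gives $|\mathcal E(w)|\le e^{-c''N+C\sqrt N}$ for some $c''>0$. Hence $\mathcal E\equiv0$ and $f^*=0$.

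For nonzero $f^*$, we conclude that $\|f_\lambda\|>e^{\theta N}$ for all large $N$. By Lemma 1 this forces $\theta\le1/2$. Thus $\eta\le1/2$, and $\|f_\lambda\|\ge\lambda^{-\eta+o(1)}$.

**Step 4: The upper bound.** Fix $\tau\in(\eta,1)$. For $T\in\mathbb T$ and $\zeta\ne0$, the harmonic function $s\mapsto\Psi(M^sT\zeta)$ is at most $\Phi(\zeta)$ on $\operatorname{Re}s\ge\eta$, by (14). It tends to zero, so it is strictly smaller than $\Phi(\zeta)$ at $s=\tau$. By compactness and homogeneity, $\Psi^*(M^\tau\zeta)\le(1-\epsilon)\Phi(\zeta)$ for some $\epsilon>0$.

Now (17) at $s=0$, together with (15), gives

$$|F_\lambda(\zeta)|\le Ce^{\tau N}\exp\{(1-\epsilon)\Phi(\zeta)+C|\zeta|\}.$$

Lemma 2(d) implies $\|f_\lambda\|\le C\lambda^{-\tau}$. As $\eta>0$ by Proposition 1, subtracting $f^*$ does not change the exponent.

**Step 5: Piecewise polynomials.** Let $d=1$. Then $\mathbb T$ is the unit circle, $\Psi^*(\zeta)=\Sigma|\zeta|^2/2$, and $\zeta_0$ is imaginary.

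Write $f^*$ as a polynomial plus finitely many terms $q(x)\mathbf 1\{x>t\}$. When $\operatorname{Re}\zeta\le0$, such a term contributes at most $Ce^{C|\zeta|}$ to $|\mathcal E(\zeta)|$. When $\operatorname{Re}\zeta>0$, write its integral as the integral over $\mathbb R$ minus the integral over $(-\infty,t]$. The latter obeys the same bound. Each integral over $\mathbb R$ is a polynomial times $e^{\zeta^2/(2+2W)}$. Hence

$$\log|\mathcal E(\zeta)|\le\frac{[\operatorname{Re}(\zeta^2)]_+}{2(1+W)}+C(1+|\zeta|).$$

So (15) holds in a cone around $\zeta_0$. By (6), $U<1+W$, and therefore $(1+W)^{-1}<2\Sigma$. It follows that (15) holds everywhere with $\Psi^*$ in place of $\Psi$. These are the only forms of (15) needed for (19) and for Step 4.

It remains to contradict (19). Let $t_1,\dots,t_J$ be the breakpoints, and let $j$ be the lowest order of a derivative of $f^*$ that jumps. Integration by parts gives

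$$\mathcal E(ib)=b^{-j-1}\sum_ra_re^{ibt_r}+O(|b|^{-j-2}),$$

where the $a_r$ are not all zero. The mean square of the sum over an interval tends to $\sum_r|a_r|^2$ as the length grows, uniformly in the location of the interval. This is incompatible with (19). ∎

### A.5 Proof of Theorem 1

Under (C), rotate the coordinates so that all matrices are diagonal, and let $\nu=(\chi/\phi)P$. Section A.3 gives $W\preceq U$, so $\|f\|\le\|f\|_{L^2(\nu)}$. Equation (6) gives $U\prec I+W$, so $\nu$ is a multiple of a Gaussian law. Hence $f^*\in L^2(\nu)$.

By (12), the substitution $f=\phi g$ identifies $LB$ on $L^2(\nu)$ with $g_0K_1K_2$ on $L^2(P_\Sigma)$. Here $K_1K_2$ is a tensor product of Mehler operators. It has a complete orthogonal system of Hermite eigenfunctions, all with positive eigenvalues. Therefore $(LB+\lambda)^{-1}LBf^*\to f^*$ in $L^2(\nu)$. By the uniqueness in Lemma 1, this function is $f_\lambda$.

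If $\Gamma=\Lambda$, then $U=W$ and $\nu=P$, so every $f^*\in L^2(P)$ is recovered.

Conversely, suppose every $f^*$ is recovered. By the uniform boundedness principle, the operators $LB(LB+\lambda)^{-1}$ are uniformly bounded for $\lambda\le1$. So are their adjoints $BL(BL+\lambda)^{-1}$. Up to a rescaling of $\lambda$, these adjoints give the path of the problem with $\Gamma$ and $\Lambda$ interchanged, which is realized by $Z=X$ and $S=\Lambda^{-1}$. Theorem 2, applied to both problems, gives $\Gamma\preceq\Lambda\preceq\Gamma$. ∎

### A.6 Proof of Theorem 3

Define $\mathcal C:\mathcal H_l\to\mathcal H_k$ by $\mathcal Cf=\mathbb E[f(X)k(Z,\cdot)]$, and let $\mu=\mathbb E[Yk(Z,\cdot)]$. Then $f_\lambda=(\mathcal C^*\mathcal C+\lambda)^{-1}\mathcal C^*\mu$ and $\|\mu\|_{\mathcal H_k}\le\|f^*\|$.

**The Mellin transform.** Fix $x$. The singular value decomposition of $\mathcal C$ and the Cauchy–Schwarz inequality give

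$$f_\lambda(x)=\sum_j\frac{a_j\sqrt{\gamma_j}}{\gamma_j+\lambda},\qquad 0<\gamma_j\le1,\qquad \sum_j|a_j|\le\|f^*\|.$$

The function $G(s)=\sum_ja_j\gamma_j^{s-1/2}$ is holomorphic for $\operatorname{Re}s>1/2$, and

$$G(s)=\frac{\sin\pi s}{\pi}\int_0^\infty\lambda^{s-1}f_\lambda(x)\,d\lambda\qquad(1/2<\operatorname{Re}s<1).$$

Also $G(1)=LBf^*(x)$. The function $LBf^*$ is real analytic and nonzero, so it vanishes only on a null set. It is strictly positive if $f^*\ge0$.

Assume that $LBf^*(x)\neq0$, and that $f_\lambda(x)=O(\lambda^{-\theta})$ for some $\theta>0$. Then $G$ is holomorphic, and not identically zero, on $\operatorname{Re}s>\theta$. We show that $\theta$ cannot be small.

**A Mehler formula.** Put $\Sigma_s=\Sigma-A^s\Sigma(A^s)^\top$, which is positive definite for large real $s$. For such $s$ we claim that

$$G(s)=g_0^s\,\phi(x)\,\mathbb E\big[(f^*/\phi)(A^sx+\xi_s)\big],\qquad \xi_s\sim N(0,\Sigma_s). \tag{20}$$

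Both sides are bounded linear functionals of $f^*\in L^2(P)$. For the right side, this follows from $\Sigma_s^{-1}\succeq I+U+W$.

By (13), the Taylor coefficients of $\zeta\mapsto\phi e_\zeta$, in an eigenbasis of $A^\top$, are eigenfunctions of $LB$. They span the dense space of polynomials times $\phi$. On such an eigenfunction $f$, with eigenvalue $\gamma$, the left side of (20) is $\gamma^sf(x)$. So is the right side, since it maps $\phi e_\zeta$ to $g_0^s\phi(x)e_{(A^s)^\top\zeta}(x)$. This proves (20).

Let $D(s)=\det\Sigma_s$. Then (20) reads $G(s)\sqrt{D(s)}=J(s)$, where

$$J(s)=\frac{g_0^s\phi(x)}{(2\pi)^{d/2}}\int e^{-\frac12(y-A^sx)^\top\Sigma_s^{-1}(y-A^sx)}\frac{f^*(y)}{\phi(y)}\,dy .$$

Since $f^*$ has compact support, $J$ is single-valued and holomorphic away from the zeros of $D$. By the identity theorem, $(J/G)^2=D$ on $\operatorname{Re}s>\theta$, outside a discrete set. As $D$ is bounded there, the singularities are removable. Thus $D$ has a bounded holomorphic square root on $\operatorname{Re}s>\theta$.

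**The obstruction.** Write $A=E\operatorname{diag}(e^{-\omega_j})E^{-1}$ and $\tilde\Sigma=E^{-1}\Sigma E^{-\top}$. Then

$$D(s)=\det(\Sigma)\,\mathcal P(e^{-\omega_1s},\dots,e^{-\omega_ds}),\qquad \mathcal P(t)=\det\big(I-\tilde\Sigma^{-1}\operatorname{diag}(t)\,\tilde\Sigma\operatorname{diag}(t)\big).$$

By Lemma 2(c), $\tilde\Sigma$ is not diagonal. The Cauchy–Schwarz inequality therefore gives $\beta:=\tilde\Sigma_{jj}(\tilde\Sigma^{-1})_{jj}>1$ for some $j$. On the $j$th coordinate axis, $\mathcal P(t)=1-\beta t_j^2$.

For large $\operatorname{Re}s$, the Taylor series of $\sqrt{\mathcal P}$ gives an absolutely convergent exponential series for $\sqrt{D/\det\Sigma}$. By rational independence, distinct monomials give distinct exponents. The coefficient of $e^{-2r\omega_js}$ is thus $\binom{1/2}{r}(-\beta)^r$.

This coefficient is also the mean of $e^{2r\omega_js}\sqrt{D(s)/\det\Sigma}$ along a vertical line. By Cauchy's theorem and boundedness, the line may be moved to any abscissa above $\theta$. So the coefficient is $O(e^{2r\omega_j\theta})$, and letting $r\to\infty$ gives $\theta\ge(\log\beta)/(2\omega_j)$. Any smaller positive $\theta$ proves the pointwise assertion.

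**Convergence in measure.** Suppose that $f_\lambda$ converges in measure on a ball. Choose an interior point $x$ and a sequence $\lambda_j\to0$ with $|f_{\lambda_j}(x)|\ge\lambda_j^{-\theta}$. By polar coordinates, there are $r>0$ and unit vectors $v_j$ for which the length of

$$\{t\in[-r,r]:|f_{\lambda_j}(x+tv_j)|>\log(1/\lambda_j)\}$$

tends to zero.

Functions in $\mathcal H_l$ are entire, with $|f(a+ib)|\le\|f\|_{\mathcal H_l}e^{b^\top\Lambda b}$ [19, Section 4.4]. Hence $q_j(t)=\log^+|f_{\lambda_j}(x+tv_j)|/\log(1/\lambda_j)$ is subharmonic, and eventually at most $1$, on the disc $|t|\le r$. It tends to zero in measure on the real diameter.

In each open half-disc, $\limsup_jq_j(t)$ is therefore at most the harmonic measure of the semicircle, which is $O(|t|)$. Averaging over small circles gives $q_j(0)\to0$. This contradicts $q_j(0)\ge\theta$.

**Genericity.** Put $\bar U=U(I+U)^{-1}$ and $\bar W=W(I+W)^{-1}$. The matrix $M$ is similar to $\bar U^{1/2}\bar W\bar U^{1/2}$. For fixed $U$, the latter is a diffeomorphic function of $W$. So the pairs $(U,W)$ with rationally dependent $\omega_j$ form a null set. By (6), $(\Lambda,\Gamma)$ is a smooth function of $(U,W)$, and the image of this set is null. For $d\ge2$, the commuting pairs also form a null set. ∎

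### A.7 Proof of Theorem 4

We use two published results.

- **Zhai [20, Theorem 1.1].** Let $\xi_1,\dots,\xi_n$ be i.i.d. centred vectors in $\mathbb R^D$ with norms at most $b$. The quadratic Wasserstein distance between $n^{-1/2}\sum_i\xi_i$ and the centred Gaussian with the same covariance is at most $5b\sqrt D(1+\log n)/\sqrt n$.
- **Carbery and Wright [4, Theorem 8].** Let $q$ be a nonzero real polynomial of degree at most $p$ in a standard Gaussian vector. Then $\mathbb P(|q|\le t(\mathbb Eq^2)^{1/2})\le Cpt^{1/p}$, with $C$ absolute.

**Perturbation.** For an operator $\Delta:\mathcal H_l\to\mathcal H_k$, let $\mathcal G_\lambda(\Delta)$ be the first component of

$$\begin{pmatrix}\sqrt\lambda&-(\mathcal C+\Delta)^*\\ \mathcal C+\Delta&\sqrt\lambda\end{pmatrix}^{-1}\begin{pmatrix}0\\ \mu\end{pmatrix}.$$

Then $f_\lambda=\mathcal G_\lambda(0)$. Let $\hat{\mathcal C}$ and $\hat\mu$ be the sample versions of $\mathcal C$ and $\mu$. The estimator $\hat f_\lambda$ is given by the same expression, with $\hat\Delta=\hat{\mathcal C}-\mathcal C$ and with $\hat\mu$ in place of $\mu$. Computing second moments shows that $\|\hat\Delta\|_{\mathrm{HS}}$ and $\|\hat\mu-\mu\|_{\mathcal H_k}$ are $O_{\mathbb P}(n^{-1/2})$.

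The block operator is $\sqrt\lambda$ plus a skew-adjoint operator, so its inverse has norm at most $\lambda^{-1/2}$. This bound and the resolvent identity give

$$\|\hat f_\lambda-\mathcal G_\lambda(\hat\Delta)\|\le\frac{\|\hat\mu-\mu\|_{\mathcal H_k}}{\sqrt\lambda},\qquad \|\mathcal G_\lambda(\Delta)-\mathcal G_\lambda(\Delta')\|\le\frac{C\|\Delta-\Delta'\|_{\mathrm{HS}}}{\lambda}. \tag{21}$$

In particular, $\sup_{0<\lambda\le1}\lambda\|\hat f_\lambda-f_\lambda\|=O_{\mathbb P}(n^{-1/2})$. With Theorems 1 and 2, this proves (a), and proves (b) on the event $\hat\lambda\ge n^{-1/2}$. It remains to treat the grid.

**Gaussian coupling.** Expand the factor $e^{x^\top\Lambda x'}$ of $l(x,x')$ in a power series, and keep the features of degree at most $J$. The discarded part of $l(x,\cdot)$ has squared norm $\mathbb P(\mathrm{Poisson}(x^\top\Lambda x)>J)$. Its mean under $P$ decays geometrically in $J$, since $X^\top\Lambda X$ has an exponential moment. The same holds for $k$.

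Now $\hat\Delta$ is the centred mean of the unit vectors $k(Z_i,\cdot)\otimes l(X_i,\cdot)$. Taking $J=C\log n$ places it within $O_{\mathbb P}(1/n)$ of its projection on a deterministic subspace of dimension $D\le(\log n)^C$. By Zhai's theorem, on an extended probability space there is a centred Gaussian element $\xi$ of that subspace with

$$\mathbb E\|\xi\|_{\mathrm{HS}}^2\le1/n,\qquad \|\hat\Delta-\xi\|_{\mathrm{HS}}=O_{\mathbb P}\big(n^{-1}(\log n)^C\big).$$

By (21), $\|\hat f_\lambda-\mathcal G_\lambda(\xi)\|=o_{\mathbb P}(1)$ uniformly over $\lambda\ge n^{-1+\epsilon}$.

**Anti-concentration.** Fix an integer $p\ge1/\epsilon$. Iterating the resolvent identity writes $\mathcal G_\lambda(\xi)$ as a polynomial of degree at most $p$ in $\xi$, with constant term $f_\lambda$, plus a remainder. The remainder has norm at most

$$C\lambda^{-1/2}\big(\|\xi\|_{\mathrm{HS}}/\sqrt\lambda\big)^{p+1}=o_{\mathbb P}(1),$$

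uniformly over the same range. Pair this polynomial with $f_\lambda/\|f_\lambda\|$, and express $\xi$ as a linear image of a standard Gaussian vector in $\mathbb R^D$. We obtain a real polynomial $q_\lambda$ in that vector such that

$$q_\lambda(0)=\|f_\lambda\|,\qquad \|\hat f_\lambda\|\ge|q_\lambda|-o_{\mathbb P}(1).$$

There are at most $(D+1)^p$ orthonormal Hermite polynomials of degree at most $p$, and each has modulus at most $1$ at the origin. By the Cauchy–Schwarz inequality and Theorem 2,

$$(\mathbb Eq_\lambda^2)^{1/2}\ge(D+1)^{-p/2}\|f_\lambda\|=\lambda^{-\eta+o(1)}$$

uniformly over $\lambda\in\mathcal L_n$. Take $\theta<\theta'<\eta$. Since $\lambda\le n^{-1/2}$ on the grid, the Carbery–Wright inequality gives $\mathbb P(|q_\lambda|\le\lambda^{-\theta'})\le n^{-c}$ for some $c>0$ and all large $n$. A union bound over the grid proves (b). ∎

### A.8 Proof of Proposition 2

For the two-stage risk, Lemma 1 holds with $Bf(x)=\mathbb Ef(Rx+(I-R^2)^{1/2}\xi)$, where $\xi\sim N(0,I)$. This is a strictly positive Mehler operator, since $0\prec R\prec I$. Put $\Gamma'=R(I-R^2)^{-1}$, and replace the second equation of (6) by

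$$W=R(U^{-1}+I-R^2)^{-1}R .$$

The iteration remains increasing and bounded. Equation (12) holds with $A_2=(U+(I-R^2)^{-1})^{-1}\Gamma'$, and we set $M=A_2^\top A_1^\top$.

Section A.2 applies with one change: the cross-term matrix becomes $Q=\Lambda(\Lambda+(I-R^2)^{-1})^{-1}\Gamma'$. Its inverse is $\Gamma'^{-1}+R^{-1}\Lambda^{-1}$, which is symmetric exactly when $R$ commutes with $\Lambda$.

If they do not commute, the first part of Section A.3 shows that the exponent (9) is positive. Steps 1–4 of Section A.4 then apply unchanged. If they commute, then $W\preceq RUR\preceq U\prec I+W$, and the convergence argument of Section A.5 applies. ∎
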